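\documentclass[12pt, letterpaper]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true, citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\bias}{\operatorname{bias}}
\newcommand{\op}{\mathrm{op}}

\title{A Short Proof of the Optimality of Eigenvalue Truncation under Heterogeneous Means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the theorem of \citet{yap} that eigenvalue truncation is an optimal conservative variance estimator under the minimal correction, level, and mean-squared error (MSE) criteria.
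Expanding one square replaces the compactness, separation and perturbation steps of the original proof, and independence replaces the expansion and differentiation of the MSE.
Every part of the theorem is recovered, including the uniqueness claims.
The converse part becomes explicit: truncation is beaten by a multiple of a residual sum of squares.
\end{abstract}

\section{Introduction}

Let $Y\in\R^n$ have an unrestricted mean $\mu$ and a covariance matrix $\Sigma$ that lies in a known cone $\cS$.
A researcher estimates $\theta=\tr(W\Sigma)$, where $W$ is a known symmetric matrix, by a quadratic form $Y'AY$ whose expectation must never fall below $\theta$.
One valid choice is the eigenvalue truncation $A=W^+$, which replaces the negative eigenvalues of $W$ by zero.

The main theorem of \citet[Theorem 3]{yap} says when this choice is best.
On any nonzero cone, it makes the smallest upward correction to $W$.
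If $\cS$ contains the projector $qq'$ for each $q$ in an eigenbasis of $W$, it also minimizes the expectation and the MSE of the estimator, in the senses stated in Section~\ref{sec:optimal}.
Conversely, if a closed $\cS$ omits such a projector for a positive eigenvalue, another valid estimator has a smaller expectation at some distribution.
This paper simplifies the proof of that theorem in two places.

The first is the converse, which is the longest part of the original proof.
That proof maps $\cS$ to a cone of diagonals, uses a subsequence argument to show that a coordinate vector is outside the closure of the image, separates the two by a hyperplane, and then rescales and perturbs the normal vector to restore positive semidefiniteness.
All four steps can be dropped, because a multiple of $I-qq'$ is already a valid competitor.
Its validity follows from expanding the squared distance between $\Sigma$ and $qq'$ (Lemma~\ref{lem:direction}).

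The second is the MSE.
The original proof starts from a general fourth-order expansion, converts its terms to eigen-coordinates, and signs the partial derivatives over the feasible set.
Here the estimator is treated as a weighted sum of independent squares, so lowering the weights lowers both its bias and its variance.
The variance of an individual square never has to be computed.

\textbf{Related literature.}
Three lines of work bear on the argument.

The closest is \citet{yap}, which contains the only earlier proof that I know of.
The framework and the theorem are due to that paper, as is the device of testing the constraints at eigenvectors.
The proofs of parts (i) and (ii)(a)--(b) below condense its arguments and involve no new idea.
Its limit theory for panels is a separate matter and is not treated here.

The second line concerns conservative variances in design-based inference.
\citet{gaoding} had earlier truncated the eigenvalues of a network kernel matrix to obtain a conservative estimator.
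\citet{hms} select quadratic variance bounds by minimizing monotone objectives.
\citet{fogarty} builds conservative estimators for finely stratified experiments from residual projections, and the competitor used here is of that kind.

The third line supplies the tools, which are standard.
Dominating one form by a large multiple of another is the idea behind Finsler's lemma; see \citet{debreu}.
Inequality~\eqref{eq:square} is a rank-one case of the curvature bound used in sparse principal components by \citet{vu}.
Neither result is assumed below.

\section{Framework and Quadratic Estimators}
\label{sec:framework}

The dimension $n$ is fixed and omitted from the notation.
All matrices are real, symmetric and $n\times n$, and $A\succeq B$ means that $A-B$ is positive semidefinite (PSD).
The Frobenius and operator norms are $\|\cdot\|_F$ and $\|\cdot\|_{\op}$, and $x^+:=\max\{x,0\}$ for a scalar $x$.

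Let $\cS$ be a nonempty set of PSD matrices that is stable under multiplication by nonnegative scalars.
The model consists of all laws of $Y$ with finite second moments and covariance $\Sigma\in\cS$.
The mean $\mu$ ranges over $\R^n$, as in the original theorem.

A matrix $A$ is \emph{conservative} if
\begin{equation}
\bias(A):=\E[Y'AY]-\theta=\tr\bigl((A-W)\Sigma\bigr)+\mu'A\mu
\label{eq:bias}
\end{equation}
is nonnegative throughout the model. This holds exactly when
\begin{align}
&\tr(A\Sigma)\ge\tr(W\Sigma)\quad\text{for all }\Sigma\in\cS, \tag{C1}\label{C1}\\
&A\succeq0. \tag{C2}\label{C2}
\end{align}
Indeed, the two conditions make both terms of \eqref{eq:bias} nonnegative, and they are forced by the laws $N(0,\Sigma)$ and by the point masses, respectively.
This is the characterization in \citet[Theorem 2]{yap} for unrestricted means.

\section{Conservativeness along One Direction}
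\label{sec:direction}

How much weight must a conservative matrix put on a direction $q$?
The answer depends on whether the model allows all of the noise to lie along $q$.

\begin{lemma}[One direction]
\label{lem:direction}
Let $q$ be a unit vector.
\begin{enumerate}
\item[(a)] If $qq'\in\cS$, then $q'Aq\ge(q'Wq)^+$ for every conservative $A$.
\item[(b)] If $\delta:=\inf_{\Sigma\in\cS}\|\Sigma-qq'\|_F>0$, then
\[
A_q:=\frac{2\|W\|_{\op}}{\delta^2}\,(I-qq')
\]
is conservative, and $A_q\,q=0$.
\end{enumerate}
\end{lemma}

For a closed cone the two cases are exhaustive.
In the second case, every admissible covariance has a share of at least $\delta^2/2$ of its trace orthogonal to $q$.
The researcher can therefore regress $Y$ on $q$, discard the fit, and scale up the residual sum of squares.

\section{Optimality of Eigenvalue Truncation}
\label{sec:optimal}

\subsection{Three criteria}

Write $\Psi:=\Sigma+\mu\mu'$. Conservative matrices are ranked by
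\begin{align*}
\text{correction:}\quad &\mathcal R(A):=\sup_{\|u\|=1}u'(A-W)u=\lambda_{\max}(A-W),\\
\text{level:}\quad &\E[Y'AY]=\tr(A\Psi),\\
\text{MSE:}\quad &\E[(Y'AY-\theta)^2]=\bias(A)^2+\Var(Y'AY).
\end{align*}
The last criterion is studied when the third and fourth cumulants vanish.

\begin{assumption}
\label{asmp:moments}
The vector $Z:=Y-\mu$ has finite fourth moments and, for all $i,j,k,l$,
\[
\E[Z_iZ_jZ_k]=0,\qquad
\E[Z_iZ_jZ_kZ_l]=\Sigma_{ij}\Sigma_{kl}+\Sigma_{ik}\Sigma_{jl}+\Sigma_{il}\Sigma_{jk}.
\]
\end{assumption}

These are the third and fourth moments of $N(0,\Sigma)$ \citep{isserlis}.
The assumption thus says that $Y$ and $N(\mu,\Sigma)$ have the same moments up to order four.

\subsection{The optimality theorem}

Fix an orthonormal eigenbasis $q_1,\dots,q_n$ of $W$, and write
\[
W=\sum_j\lambda_j\,q_jq_j',\qquad W^+:=\sum_j\lambda_j^+\,q_jq_j'.
\]
Since $W^+\succeq W$ and $W^+\succeq0$, the truncation is conservative.
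Call a matrix \emph{spectral} if it is diagonal in this basis, and \emph{aligned} if it is spectral and PSD.
These are the classes $\mathcal A_n^{\mathrm{sp}}$ and $\cS_n^{W\text{-}\mathrm{diag}}$ displayed in \citet[Definition 1]{yap}.
The \emph{containment} condition is
\begin{equation}
q_jq_j'\in\cS\quad\text{for every }j.
\label{eq:containment}
\end{equation}

\begin{theorem}[Optimality of truncation]
\label{thm:main}
Assume \eqref{eq:containment} in parts (ii)(a), (ii)(b) and (iii).
\begin{enumerate}
\item[(i)] \textbf{Minimal correction.} If $\cS\ne\{0\}$, then $W^+$ minimizes $\mathcal R$ among conservative matrices, and the minimum is $(-\lambda_{\min}(W))^+$.
\item[(ii)] \textbf{Level.}
\begin{enumerate}
\item[(a)] For any $\Psi\succeq0$, $W^+$ minimizes $\tr(A\Psi)$ among conservative spectral matrices.
It is the only such minimizer exactly when $\psi_j:=q_j'\Psi q_j>0$ for all $j$.
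\item[(b)] For aligned $\Psi$, $W^+$ minimizes $\tr(A\Psi)$ among all conservative matrices.
\item[(c)] Suppose that $\cS$ is closed, $\lambda_k>0$ and $q_kq_k'\notin\cS$.
At $\Psi=q_kq_k'$, some conservative spectral matrix has level $0$, whereas $W^+$ has level $\lambda_k>0$.
\end{enumerate}
\item[(iii)] \textbf{MSE.} Let $Y$ satisfy Assumption~\ref{asmp:moments}, with any $\mu\in\R^n$ and any aligned $\Sigma$.
Then $W^+$ minimizes the MSE among conservative spectral matrices.
It is the only such minimizer if $q_j'\Sigma q_j>0$ for all $j$.
\end{enumerate}
\end{theorem}

\begin{remark}[Relation to the original statement]
Theorem~\ref{thm:main} contains every assertion of \citet[Theorem 3]{yap}.
Part (ii)(c) is stronger: the original gives a level below $\lambda_k$, while zero is the smallest level that \eqref{C2} permits.
The cone need not be convex, and Assumption~\ref{asmp:moments} is imposed only on the law at which the MSE is evaluated.
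\end{remark}

The second moment in (ii)(c) is that of a point mass at $q_k$.
The explicit competitor shows that the failure extends to every admissible covariance, and to the MSE.

\begin{corollary}[Failure at every covariance]
\label{cor:failure}
Under the hypotheses of Theorem~\ref{thm:main}(ii)(c), let $Y=tq_k+Z$, where $Z$ has mean zero, covariance in $\cS$ and finite fourth moments.
The level and MSE of $A_{q_k}$ do not depend on $t$, while those of $W^+$ tend to infinity as $|t|\to\infty$.
\end{corollary}

\section{Examples}

The two examples illustrate Lemma~\ref{lem:direction}(b) and are not used in the proofs.

\subsection{Independent sampling}

Let $n\ge2$, $W=I$, $\cS=\{\sigma^2I:\sigma^2\ge0\}$ and $q=\mathbf 1/\sqrt n$.
Then $\delta^2=\min_{s\ge0}(ns^2-2s+1)=1-1/n$, so
\[
Y'A_qY=\frac{2n}{n-1}\sum_i(Y_i-\bar Y)^2 .
\]
Up to a factor of two, the lemma reproduces the usual degrees-of-freedom correction.

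\subsection{Two-way clustering}

Arrange $n=GT$ observations in $G\ge2$ rows and $T\ge2$ columns.
Let $W_{ij}$ be one if $i$ and $j$ share a row or a column and zero otherwise, and let $\cS$ consist of the PSD matrices that vanish wherever $W$ does.
The entries of $W$ are nonnegative and its row sums are all $G+T-1$, so $q=\mathbf 1/\sqrt n$ is an eigenvector with eigenvalue $\|W\|_{\op}=G+T-1$.
The matrix $qq'$ equals $1/n$ in each of the $n(G-1)(T-1)$ forbidden entries, which gives $\delta^2\ge(1-1/G)(1-1/T)\ge1/4$.
Hence
\[
8(G+T-1)\sum_i(Y_i-\bar Y)^2
\]
is conservative, and it beats truncation when the observations have a large enough common mean.
The constant has not been optimized: this estimator is a witness for (ii)(c), not a recommendation for practice.

\section{Conclusion}

The level and MSE results come down to one question about each eigenvector $q_j$: is $q_jq_j'$ an admissible covariance?
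If so, conservativeness forces a weight of at least $\lambda_j^+$ on $q_j$, which is the weight that truncation uses.
If not, and the cone is closed, the direction can be projected out altogether.

\appendix
\section{Proofs}

\subsection{Proof of the Theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $A$ be conservative.

\emph{(i).} Put $r:=\mathcal R(A)$, so that $A\preceq W+rI$.
Then \eqref{C2} gives $r\ge-\lambda_{\min}(W)$, and \eqref{C1} at a nonzero $\Sigma\in\cS$ gives $r\tr\Sigma\ge0$, so $r\ge0$.
Thus $r\ge(-\lambda_{\min}(W))^+=\max_j(\lambda_j^+-\lambda_j)=\mathcal R(W^+)$.

\emph{(ii)(a)--(b).} By \eqref{eq:containment} and Lemma~\ref{lem:direction}(a),
\begin{equation}
c_j:=q_j'Aq_j\ \ge\ \lambda_j^+\quad\text{for every }j.
\label{eq:weights}
\end{equation}
If either $A$ or $\Psi$ is diagonal in the eigenbasis, then
\[
\tr(A\Psi)=\sum_jc_j\psi_j\ \ge\ \sum_j\lambda_j^+\psi_j=\tr(W^+\Psi),
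\]
which proves both optimality claims.
If all $\psi_j>0$, equality forces $c_j=\lambda_j^+$ for all $j$, so a spectral minimizer equals $W^+$.
If some $\psi_k=0$, then $W^++q_kq_k'$ is a second conservative spectral minimizer.

\emph{(ii)(c).} The closed set $\cS$ is at positive distance from $q_kq_k'$.
The matrix $A_{q_k}$ of Lemma~\ref{lem:direction}(b) is conservative and spectral, and its level is $q_k'A_{q_k}q_k=0<\lambda_k=q_k'W^+q_k$.

\emph{(iii).} Let $A$ be spectral, so $Y'AY=\sum_jc_j(q_j'Y)^2$.
By (ii)(a) and the conservativeness of $W^+$, we have $\bias(A)\ge\bias(W^+)\ge0$.
It remains to compare variances.
These involve moments of order at most four, so by Assumption~\ref{asmp:moments} we may take $Y\sim N(\mu,\Sigma)$.
Because $\Sigma$ is aligned, the variables $q_j'Y$ are uncorrelated, hence independent.
With $v_j:=\Var\bigl((q_j'Y)^2\bigr)$, inequality~\eqref{eq:weights} yields
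\[
\Var(Y'AY)=\sum_jc_j^2v_j\ \ge\ \sum_j(\lambda_j^+)^2v_j=\Var(Y'W^+Y).
\]
If all $q_j'\Sigma q_j>0$, each $q_j'Y$ is a nondegenerate normal variable, so all $v_j>0$ and the inequality is strict unless $A=W^+$.
\end{proof}

\subsection{Proof of the Lemma}

\begin{proof}[Proof of Lemma~\ref{lem:direction}]
\emph{(a).} Condition \eqref{C1} at $\Sigma=qq'$ gives $q'Aq\ge q'Wq$, and \eqref{C2} gives $q'Aq\ge0$.

\emph{(b).} Clearly $A_q\succeq0$ and $A_q\,q=0$.
By scaling, it suffices to check \eqref{C1} for $\Sigma\in\cS$ with $\tr\Sigma=1$.
The eigenvalues of such a $\Sigma$ are nonnegative and sum to one, so $\|\Sigma\|_F\le1$ and
\begin{equation}
\delta^2\le\|\Sigma-qq'\|_F^2=\|\Sigma\|_F^2-2q'\Sigma q+1\le2(1-q'\Sigma q).
\label{eq:square}
\end{equation}
Therefore $\tr(A_q\Sigma)=2\|W\|_{\op}(1-q'\Sigma q)/\delta^2\ge\|W\|_{\op}\ge\tr(W\Sigma)$.
\end{proof}

\subsection{Proof of the Corollary}

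\begin{proof}[Proof of Corollary~\ref{cor:failure}]
Neither $\theta$ nor $Y'A_{q_k}Y=Z'A_{q_k}Z$ depends on $t$.
On the other hand, \eqref{eq:bias} and \eqref{C1} give $\bias(W^+)\ge\lambda_kt^2$.
So $W^+$ has level at least $\theta+\lambda_kt^2$ and MSE at least $\lambda_k^2t^4$.
\end{proof}

\end{document}
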